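# Data Removal Without the Proximal Step: Optimal Rates for Additive Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinitesimal jackknife unlearns by adding one vector to the model for each deleted point. For non-smooth penalties, Suriyakumar and Wilson follow this addition with a proximal step. We determine what is lost if that step is omitted while the learner, the vectors and the noise may be redesigned freely. For $m$ deletions from $n$ points in dimension $d$, put $x=(m/n)^2\sqrt d/\epsilon$. Up to a logarithmic factor, the minimax error of additive $(\epsilon,\delta)$-unlearning is
$$\min\{1,\ x^{1/3},\ \nu^{1/4}x^{1/2}\},$$
where $\nu=d$ for the $\ell_1$ and elastic net penalties and $\nu=\sqrt d$ for the nuclear norm on square matrices. The cube root is attained by the jackknife of a bagged estimator. The last term is attained by the jackknife of an estimator smoothed with a self-concordant barrier of parameter $\nu$. The lower bound allows unlimited memory and computation. For the $\ell_1$ penalty and fixed $\epsilon$, we also find the optimal rate for updates of every fixed polynomial degree. When $n\ge md$, none of them improves on differential privacy by more than a logarithmic factor.

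## 1 Introduction

The simplest way to remove a user from a trained model is to add a correction vector that belongs to that user. Such corrections can be computed in advance, applied in any order and summed over a batch. For smooth objectives they are also accurate. Suriyakumar and Wilson [1] show that the infinitesimal jackknife (IJ) comes within $O(m^2/n^2)$ of retraining, so a small amount of noise certifies the removal.

For the $\ell_1$, elastic net and nuclear norm penalties, their algorithm has a second stage: a proximal step in the metric of the Hessian. With an $\ell_1$ penalty, this means solving a new $d$-dimensional lasso problem at every release.

*Is the proximal step necessary?* Showing that the plain jackknife fails at a kink does not settle this. The definition of unlearning lets the designer change the learner. One could smooth the penalty, average many models, shape the noise to the data, or optimize the correction vectors offline. Any of these might restore second-order accuracy to a purely additive update.

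We show that none of them does, and we find the best that they can achieve. There are three contributions.

- *Additive removal for non-smooth penalties.* We give two certified mechanisms with no proximal step. The first uses $O(d^2)$ memory and one matrix–vector product per deletion, and its error is governed by the barrier parameter of the penalty. The second needs no smoothness of either the loss or the penalty.
- *A matching lower bound.* One of these two mechanisms is always optimal, up to a logarithmic factor, for each of the three penalties above. The answer depends on the penalty. For small $m/n$ and fixed $\epsilon$, it is $d^{1/2}m/n$ for $\ell_1$ and $d^{3/8}m/n$ for the nuclear norm.
- *Limits of higher-order corrections.* For $\ell_1$ we treat all updates of degree $r$ in the deletion indicators, including higher-order jackknives. At constant accuracy and fixed $\epsilon$, their deletion capacity is $\tilde\Theta(n/d^{1/(2r+2)})$. When $n\ge md$, their error remains of first order in $m/n$ for every fixed $r$.

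## 2 Related Work

Guo et al. [2] and Sekhari et al. [3] certify Newton updates for smooth objectives. Qiao et al. [4] precompute one vector per point and unlearn by addition alone. Giordano et al. [5] develop higher-order jackknives, and Rubinstein and Hopkins [6] give sharp error estimates for influence functions and Newton steps. These analyses use smoothness. Non-smooth penalties are handled by a proximal step in [1], and by iterated proximal Newton steps on the retained data in [7]. To our knowledge, the only earlier worst-case guarantee for an additive mechanism with such penalties is that of differential privacy (DP), where the update is zero.

The closest earlier result on the need for a proximal step is due to Wilson, Kasy and Mackey [8]. They give one-dimensional examples in which particular non-proximal jackknives approximate cross-validation poorly. Our lower bound covers every learner and every additive update, and it identifies the dependence on dimension.

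Existing unlearning lower bounds restrict side information [9], restrict memory [10], or measure statistical risk with no restriction on the mechanism [11]. None of them yields our separation, because our hard instances can be unlearned exactly from one stored vector.

We borrow several ideas. The smoothing effect of bagging is studied in [12], its jackknife in [13], and its stability in [14]. The bias bound for our bagged estimator is the stability argument of [15]. Barrier smoothing comes from [16, 17], and Pfrommer et al. [18] use barriers to trade bias against the curvature of a solution map in control. Our lower bound builds on fingerprinting [19, 20], with the uniform prior of [21]. The new step is to trace $r+1$ users jointly, using the fact that a degree-$r$ update has no interaction of order $r+1$.

## 3 Methods and Results

**Learning.** For a finitely supported distribution $P$, write $\ell(P,\theta)=\mathbb E_{z\sim P}\,\ell(z,\theta)$ and
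$$\hat\theta(P)=\arg\min_{\theta\in\mathbb R^d}\ \ell(P,\theta)+\lambda\pi(\theta).$$
A dataset $S$ has empirical distribution $P_S$, and $\hat\theta(S)=\hat\theta(P_S)$. The norm $\|\cdot\|$ is Euclidean, or Frobenius for matrices.

**Unlearning.** Fix $n$, a budget $m\le n/2$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$. A mechanism trains on $S$, stores any statistic it likes, and later receives a request $U\subseteq S$. Let $\mathcal P_{S,U}$ be the law of its output. Let $\mathcal Q_R=\mathcal P_{R,\emptyset}$ be the law of its output when it is trained on $R$ and nothing is deleted.

**Definition 1 (unlearning [3] and error).** A mechanism is *$(\epsilon,\delta)$-unlearning* if, whenever $|S|=n$ and $|U|\le m$, every event $E$ satisfies
$$\mathcal P_{S,U}(E)\le e^\epsilon \mathcal Q_{S\setminus U}(E)+\delta,\qquad \mathcal Q_{S\setminus U}(E)\le e^\epsilon \mathcal P_{S,U}(E)+\delta .$$
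It has *error at most $\alpha$* if $\mathbb E\|\theta-\hat\theta(S\setminus U)\|^2\le\alpha^2$ under both laws, for all such $S$ and $U$.

**Definition 2 (degree).** A mechanism has *degree at most $r$* if, for each $S$ and each request size, the mean of $\mathcal P_{S,U}$ is a polynomial of degree at most $r$ in the indicators $\mathbf 1\{i\in U\}$. It is *additive* if it has degree at most one.

Only the mean is constrained. The coefficients may depend arbitrarily on $S$ and $|U|$, and the fluctuations around the mean may depend arbitrarily on $S$ and $U$. DP training has degree zero. The smooth branch of the algorithm in [1] and the method of [4] are additive.

Throughout,
$$h=\frac mn,\qquad x_r=\frac{h^{r+1}\sqrt d}{\epsilon},\qquad \xi_r=x_r\sqrt{2\ln(1.25/\delta)} .$$
The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $r$. The notation $\tilde\Theta$ also hides powers of $\ln(1/\delta)$.

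### 3.1 Unlearning non-smooth models by addition

**Assumption 1.** Each $\ell(z,\cdot)$ is $\mu$-strongly convex, and each difference $\ell(z,\cdot)-\ell(z',\cdot)$ is $L$-Lipschitz. The penalty $\pi$ is convex.

This covers Lipschitz convex losses with a ridge term, including the hinge loss. It also covers $\frac12\|\theta-z\|^2$ with bounded $z$.

**Assumption 2.** Each $\ell(z,\cdot)$ is $C^3$, with second and third derivatives bounded in operator norm by $C$ and $M$. The penalty $\pi$ is a norm. Its dual unit ball $\mathcal K$ has a standard self-concordant barrier $\beta$ such that
$$\langle\nabla\beta(y),y'-y\rangle\le\nu\qquad\text{for all }y\in\operatorname{int}\mathcal K,\ y'\in\mathcal K. \tag{1}$$

Every $\nu$-self-concordant barrier satisfies (1) [16]. Appendix A.2 verifies (1) with $\nu=d$ for $\ell_1$, with $\nu$ equal to the number of groups for the group lasso, and with $\nu=\sqrt d$ for the nuclear norm on $\sqrt d\times\sqrt d$ matrices. For the elastic net, move the ridge term into the loss.

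Our first algorithm trains with the smoothed penalty
$$\pi_\tau(\theta)=\max_{y\in\operatorname{int}\mathcal K}\ \{\lambda\langle y,\theta\rangle-\tau\beta(y)\}.$$

> **Algorithm 1: Barrier IJ**
>
> **Train.** Compute $a(S)=\arg\min_\theta\ \ell(P_S,\theta)+\pi_\tau(\theta)$. Store $a(S)$, the mean loss gradient $\bar g=\nabla\ell(P_S,a(S))$, and the inverse of the Hessian $H$ of this objective at $a(S)$.
>
> **Delete.** Maintain the running sum in
> $$\bar\theta(S,U)=a(S)+\frac1{|S|-|U|}\sum_{i\in U}H^{-1}\big(\nabla\ell(z_i,a(S))-\bar g\big).$$
>
> **Return** $\bar\theta(S,U)+\mathcal N(0,\sigma^2I)$.

The second algorithm keeps the penalty and smooths over the data.

> **Algorithm 2: Bagged IJ**
>
> **Train.** Let $a(S)=\mathbb E\,\hat\theta(Z_1,\dots,Z_k)$, where the $Z_j$ are i.i.d. from $P_S$. Put $t_i=k\,\big(a(S)-\mathbb E\,\hat\theta(z_i,Z_2,\dots,Z_k)\big)$.
>
> **Delete.** Maintain the running sum in
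> $$\bar\theta(S,U)=a(S)+\frac1{|S|-|U|}\sum_{i\in U}t_i .$$
>
> **Return** $\bar\theta(S,U)+\mathcal N(0,\sigma^2I)$.

Algorithm 2 is the case $r=1$ of the degree-$r$ update
$$\bar\theta(S,U)=\sum_{j=0}^{\min\{r,k\}}\binom kj\int\hat\theta\ d\big(W^{\otimes j}\otimes P_S^{\otimes(k-j)}\big),\qquad W=\frac1{|S|-|U|}\sum_{i\in U}(P_S-\delta_{z_i}). \tag{2}$$
The parameters $\tau$, $k$ and $\sigma$ do not depend on the data. The same values are used when training on $S\setminus U$.

**Guarantees.** Each learner pays a bias in exchange for a nearly polynomial response to deletions.

**Lemma 1 (proximity to retraining).** *Let $|S|=n$ and $|U|\le m$, and let $R$ be any dataset.*

*(a) Under Assumptions 1 and 2, with $\kappa=C/\mu+ML/(2\mu^2)$, Algorithm 1 satisfies*
$$\|a(R)-\hat\theta(R)\|\le\sqrt{\frac{\tau\nu}{\mu}},\qquad \|\bar\theta(S,U)-a(S\setminus U)\|\le\Delta:=\frac{4Lh^2}{\mu}\Big(\kappa+\frac{L}{\sqrt{\tau\mu}}\Big).$$

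*(b) Under Assumption 1 alone, the update (2) satisfies*
$$\|a(R)-\hat\theta(R)\|\le\frac{L}{\mu\sqrt k},\qquad \|\bar\theta(S,U)-a(S\setminus U)\|\le\Delta:=\frac L\mu\,k^r(2h)^{r+1}.$$

**Theorem 1 (unlearning and error guarantees).** *With $\sigma=\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$, both mechanisms are $(\epsilon,\delta)$-unlearning under the respective assumptions of Lemma 1, for every $\lambda\ge0$.*

*(a) With $\tau=8L^2\xi_1/(\mu\sqrt\nu)$, Algorithm 1 has error at most*
$$\frac L\mu\big(6\,\nu^{1/4}\xi_1^{1/2}+8\kappa\,\xi_1\big).$$

*(b) If $\xi_r\le1$ and $k=\lceil\xi_r^{-2/(2r+1)}\rceil$, the update (2) has error at most*
$$(1+4^{r+1})\,\frac L\mu\,\xi_r^{1/(2r+1)}.$$

The proofs are in Appendix A. Two degree-zero baselines complete the picture. A constant output has error at most $L/\mu$. Adding Gaussian noise to $\hat\theta(S)$ and ignoring requests has error at most $2(L/\mu)\xi_0$.

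#### 3.1.1 Deletion capacity

By the *capacity at accuracy $\gamma$* we mean the largest $m$ for which error $\gamma$ is attainable. This is a worst-case, parameter-distance version of the notion in [3]. Treat $L,\mu,C,M$ as constants and let $\gamma$ be smaller than a constant. Up to a logarithmic factor, Theorem 1 gives additive capacity at least
$$n\sqrt\epsilon\,\max\Big\{\frac{\gamma^{3/2}}{d^{1/4}},\ \frac{\gamma}{(\nu d)^{1/4}}\Big\}. \tag{3}$$
At constant accuracy, addition alone therefore reaches the capacity $n\sqrt\epsilon/d^{1/4}$ that [1, 3] obtain with Newton-type steps. The first term of (3) does not even require a differentiable loss.

**Comparison to previous results.**

*Assumptions.* Algorithm 1 needs the same kind of smoothness of the loss as [1]. Algorithm 2 needs none.

*Computation.* Algorithm 1 stores $O(d^2)$ numbers and spends one gradient and $O(d^2)$ operations per deletion. Algorithm 2 spends $O(d)$ operations per deletion once its $n$ vectors are stored. Its expectations can be replaced by averages over $O(h^{-4}\ln(1/\delta))$ bags (Appendix A.4).

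*Accuracy.* The guarantee stated in [1] for the proximal jackknife is of order $\xi_1$, which is better than both of ours. The next section shows that this gap cannot be closed.

## 4 Limits of additive and polynomial updates

The lower bound uses the simplest loss,
$$\ell(z,\theta)=\tfrac12\|\theta-z\|^2,\qquad\|z\|\le1. \tag{4}$$
Here $\hat\theta(S)$ is the proximal map of $\lambda\pi$ applied to the mean of $S$. Updating the mean and taking one proximal step therefore unlearns exactly, with zero error.

**Theorem 2 (lower bound).** *Consider the loss (4) in either of two settings:*

- *$\pi$ is the $\ell_1$ norm, $\nu=d$, and $r\ge1$ is arbitrary;*
- *$\pi$ is the nuclear norm on $\nu\times\nu$ matrices, $d=\nu^2$, and $r=1$.*

*There is a constant $c_0=c_0(r)>0$ with the following property. Let $\nu\ge3$, $\lambda=1/(4\sqrt\nu)$, $r+1\le m\le c_0n$ and $\delta\le\epsilon^2/d$. If an $(\epsilon,\delta)$-unlearning mechanism has degree at most $r$ and error at most $\alpha$, then*
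$$\alpha\ \gtrsim\ \min\Big\{1,\ \ x_r^{1/(2r+1)},\ \ \nu^{r/(2r+2)}\,x_r^{1/(r+1)}\Big\}.$$

The proof is in Appendix B. For $r=1$, the idea is as follows. Near a kink, an accurate model must correlate with products of two users' data. If either user is deleted, certification forces that correlation to be small. Additivity expresses the model that retains both users through the three models in which one or both are deleted. So the correlation is small in that model too, which contradicts accuracy. We run this argument in $B$ blocks at once. The data budget limits $B$ to about $x_1^{-2/3}$, and the penalty limits it to about $\nu$. These two limits produce the two nontrivial rates.

The bound extends to the elastic net $\|\theta\|_1+\frac12\|\theta\|^2$, whose solution under (4) is the $\ell_1$ solution divided by $1+\lambda$. It also covers a single Newton step on any smoothed penalty. Under (4), the Hessian at the trained model does not depend on $U$, so such a step is additive.

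In the following corollaries, the minimax error is taken over $\lambda\ge0$ and over losses satisfying our assumptions with $\mu=1$ and $L,C,M\le2$. The parameters lie in the range of Theorem 2. Both corollaries follow by combining Theorems 1 and 2 with the two baselines.

**Corollary 1 (additive unlearning).** *For the $\ell_1$, elastic net and nuclear norm penalties, the minimax error of additive unlearning is*
$$\tilde\Theta\big(\min\{1,\ x_1^{1/3},\ \nu^{1/4}x_1^{1/2}\}\big).$$
*In particular, the capacity (3) is optimal up to a logarithmic factor whenever it exceeds a constant.*

For fixed $\epsilon$, and omitting logarithms, the rates are as follows. Beyond $m/n=d^{-1/4}$, the error is of constant order.

| Penalty | Crossover $h_*$ | Error for $m/n\le h_*$ | Error for $h_*\le m/n\le d^{-1/4}$ |
|---|---|---|---|
| $\ell_1$, elastic net | $d^{-1}$ | $d^{1/2}\,m/n$ | $d^{1/6}(m/n)^{2/3}$ |
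| Nuclear norm | $d^{-5/8}$ | $d^{3/8}\,m/n$ | $d^{1/6}(m/n)^{2/3}$ |

**Corollary 2 (higher-order updates).** *Fix $r\ge1$ and $\epsilon$. For the $\ell_1$ penalty, the minimax error at degree $r$ is*
$$\tilde\Theta\Big(\min\Big\{1,\ \big(\sqrt d\,(m/n)^{r+1}\big)^{1/(2r+1)},\ \sqrt d\,m/n\Big\}\Big).$$

The last two terms cross at $m/n=1/d$ for every $r$. Above that point, each additional degree helps, and the capacity at constant accuracy is $\tilde\Theta(n/d^{1/(2r+2)})$. Below it, no fixed degree improves on the DP rate by more than a logarithmic factor.

## 5 Discussion

The proximal step is dispensable if the goal is to delete many points at constant accuracy. It cannot be replaced by a polynomial update if the goal is second-order accuracy. For a bounded number of deletions from an $\ell_1$ model, the best additive error is of order $\sqrt d/n$, against the proximal rate $\sqrt d/n^2$.

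The results are theoretical, and their scope has limits. Theorem 2 concerns worst-case datasets, which contain repeated records, and it measures distance to the retrained minimizer. It constrains the form of the update and says nothing about running time. Our upper bounds certify each release separately, as in [1], and their outputs are not sparse. Three questions remain open: the exact dependence on $\ln(1/\delta)$, the rate for the nuclear norm when $r\ge2$, and whether Theorem 1(a) is tight for the group lasso.

## A Proof of Theorem 1

### A.1 Preliminaries

**Stability.** If two $\mu$-strongly convex functions differ by a $G$-Lipschitz function, their minimizers $\theta,\theta'$ satisfy $\|\theta-\theta'\|\le G/\mu$. Indeed, adding the two quadratic growth inequalities gives $\mu\|\theta-\theta'\|^2\le G\|\theta-\theta'\|$.

Consequently, any two values of $\hat\theta$ are within $L/\mu$ of each other. Replacing one point in a sample of size $k$ moves $\hat\theta$ by at most $L/(\mu k)$. Also $\|\hat\theta(S)-\hat\theta(S\setminus U)\|\le hL/\mu$.

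**The deletion path.** For nonempty $U$, put
$$\Gamma=P_S-P_U,\qquad P_s=P_S+s\Gamma,\qquad s_*=\frac{|U|}{n-|U|}\le2h.$$
Then $P_s$ is a probability measure for $0\le s\le s_*$, and $P_{s_*}=P_{S\setminus U}$. The signed measure in (2) is $W=s_*\Gamma$.

**Noise.** Suppose $\|\bar\theta(S,U)-a(S\setminus U)\|\le\Delta$ and $\|a(R)-\hat\theta(R)\|\le b$. The Gaussian mechanism [22, Theorem A.1] with $\sigma=\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ gives both inequalities of Definition 1. The error is at most
$$b+\Delta+\sigma\sqrt d\ \le\ b+2\sigma\sqrt d. \tag{5}$$
Substituting Lemma 1 into (5) gives, respectively,
$$\sqrt{\frac{\tau\nu}\mu}+\frac{8L\xi_1}\mu\Big(\kappa+\frac L{\sqrt{\tau\mu}}\Big)\qquad\text{and}\qquad\frac L\mu\big(k^{-1/2}+2^{r+2}k^r\xi_r\big).$$
The stated choices of $\tau$ and $k$ now give Theorem 1, using $k\le2\xi_r^{-2/(2r+1)}$. The DP baseline is (5) with $b=0$ and $\Delta=hL/\mu$. It remains to prove Lemma 1.

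### A.2 Proof of Lemma 1(a)

We use two standard facts from [16]. First, the convex conjugate of a standard self-concordant barrier for a bounded convex body is standard self-concordant on all of $\mathbb R^d$. Second, a standard self-concordant function $\phi$ satisfies
$$|D^3\phi[u,v,w]|\le2\|u\|_{\nabla^2\phi}\|v\|_{\nabla^2\phi}\|w\|_{\nabla^2\phi}.$$
Since $\pi_\tau(\theta)=\tau\beta^*(\lambda\theta/\tau)$, it follows that for any $H\succeq\nabla^2\pi_\tau(\theta)$,
$$|D^3\pi_\tau(\theta)[u,v,w]|\le2\tau^{-1/2}\|u\|_H\|v\|_H\|w\|_H. \tag{6}$$

*Bias.* Let $a=a(R)$, $\hat\theta=\hat\theta(R)$ and $F=\ell(P_R,\cdot)+\lambda\pi$. Let $y$ attain the maximum defining $\pi_\tau(a)$. Then $\nabla\ell(P_R,a)=-\lambda y$ and $\tau\nabla\beta(y)=\lambda a$. By (1),
$$\lambda\pi(a)-\lambda\langle y,a\rangle=\max_{y'\in\mathcal K}\tau\langle\nabla\beta(y),y'-y\rangle\le\tau\nu.$$
Strong convexity of the loss and the inequality $\pi(\hat\theta)\ge\langle y,\hat\theta\rangle$ give
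$$F(\hat\theta)\ge\ell(P_R,a)+\lambda\langle y,a\rangle+\tfrac\mu2\|a-\hat\theta\|^2\ge F(a)-\tau\nu+\tfrac\mu2\|a-\hat\theta\|^2 .$$
Also $F(a)\ge F(\hat\theta)+\frac\mu2\|a-\hat\theta\|^2$. Hence $\mu\|a-\hat\theta\|^2\le\tau\nu$.

*Remainder.* Let $\theta(s)$ minimize $\ell(P_s,\cdot)+\pi_\tau$, and let $H\succeq\mu I$ be the Hessian of this objective at $\theta(s)$. By the implicit function theorem, $\theta(s)$ is $C^2$ and
$$H\theta'=-\nabla\ell(\Gamma,\theta),$$
$$H\theta''=-2\nabla^2\ell(\Gamma,\theta)\theta'-D^3\ell(P_s,\theta)[\theta',\theta']-D^3\pi_\tau(\theta)[\theta',\theta'].$$
We have $\|\nabla\ell(\Gamma,\theta)\|\le L$ and $\|\nabla^2\ell(\Gamma,\theta)\|_{\rm op}\le C$. Thus $\|\theta'\|\le L/\mu$ and $\|\theta'\|_H\le L/\sqrt\mu$.

For a unit vector $w$, the vector $H^{-1}w$ has Euclidean norm at most $1/\mu$ and $H$-norm at most $1/\sqrt\mu$. Pairing the second equation with $H^{-1}w$ and using (6) gives
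$$\|\theta''\|\le\frac{2CL}{\mu^2}+\frac{ML^2}{\mu^3}+\frac{2L^2}{\sqrt{\tau\mu^3}}=\frac{2L}\mu\Big(\kappa+\frac L{\sqrt{\tau\mu}}\Big).$$
Finally, $\bar\theta(S,U)=\theta(0)+s_*\theta'(0)$ and $a(S\setminus U)=\theta(s_*)$. Taylor's theorem completes the proof. ∎

*The barriers.* For $p\times p'$ matrices with $p\le p'$, take
$$\beta(Y)=-\ln\det(I-YY^\top)=-\ln\det\begin{pmatrix}I&Y\\Y^\top&I\end{pmatrix}.$$
This is an affine restriction of the log-determinant barrier, so it is standard self-concordant. Its gradient is $2(I-YY^\top)^{-1}Y$. If $Y$ has singular values $\sigma_j$, then
$$\max_{\|Y'\|_{\rm op}\le1}\langle\nabla\beta(Y),Y'-Y\rangle=\sum_j\frac{2\sigma_j(1-\sigma_j)}{1-\sigma_j^2}\le p.$$
This handles the nuclear norm. Summing over $1\times1$ or $1\times p'$ blocks handles $\ell_1$ and the group lasso.

### A.3 Proof of Lemma 1(b)

*Bias.* Let $Z_1,\dots,Z_k,Z_1'$ be i.i.d. from $P_R$. Let $\theta=\hat\theta(Z_1,\dots,Z_k)$, and let $\theta'$ use $Z_1'$ in place of $Z_1$. Write $F$ and $F_Z$ for the regularized objectives under $P_R$ and under the sample. Put $\phi=\ell(Z_1',\cdot)-\ell(Z_1,\cdot)$. By exchangeability and stability,
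$$\mathbb E[F(\theta)-F_Z(\theta)]=\mathbb E\,\phi(\theta)=\tfrac12\mathbb E[\phi(\theta)-\phi(\theta')]\le\frac{L^2}{2\mu k}.$$
Moreover, $\mathbb EF_Z(\theta)\le\mathbb EF_Z(\hat\theta(R))=F(\hat\theta(R))$. Strong convexity gives $\mathbb E\|\theta-\hat\theta(R)\|^2\le L^2/(\mu^2k)$, and Jensen's inequality gives the bias bound.

*Remainder.* The function $\varphi(s)=\int\hat\theta\,dP_s^{\otimes k}$ is a polynomial of degree at most $k$. The update (2) is its degree-$r$ Taylor polynomial at zero, evaluated at $s_*$. If $k\le r$, there is no remainder. Otherwise,
$$\varphi^{(r+1)}(s)=k(k-1)\cdots(k-r)\int\hat\theta\ d\big(\Gamma^{\otimes(r+1)}\otimes P_s^{\otimes(k-r-1)}\big).$$
Since $\Gamma$ is a difference of two probability measures, the integral is the expectation of an alternating sum of $2^{r+1}$ values of $\hat\theta$. Pair these into $2^r$ differences, each of which replaces one point. The integral then has norm at most $2^rL/(\mu k)$. The Taylor remainder is at most
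$$\frac{2^r}{(r+1)!}\,\frac L\mu\,k^rs_*^{r+1}\le\frac L\mu\,k^r(2h)^{r+1}.\qquad∎$$

### A.4 Finitely many bags

In Algorithm 2, replace all expectations by averages over the same $T$ independent bags. The mechanism remains additive. For fixed $U$, its center is an average of i.i.d. vectors with mean $\bar\theta(S,U)$. By stability, each of these vectors lies within $2L/\mu$ of $\hat\theta(S)$.

The root mean square deviation of the center is therefore at most $2L/(\mu\sqrt T)$. Since $\Delta\ge4h^2L/\mu$, McDiarmid's inequality shows that $T=O(h^{-4}\ln(1/\delta))$ keeps the deviation below $\Delta$ with probability $1-\delta$. The same holds when training on $S\setminus U$.

The two centers are thus within $3\Delta$ except with probability $2\delta$. Tripling $\sigma$ gives $(\epsilon,3\delta)$-unlearning with the same order of error.

## B Proof of Theorem 2

Put $J=r+1$. We first assume that $B,K\ge1$ are integers satisfying
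$$B\le\nu/3,\qquad K^J\sqrt B\le\sqrt d/\epsilon,\qquad hBK\le c_0, \tag{7}$$
where $c_0\le1/4$ is sufficiently small. We will prove that
$$\alpha\gtrsim hK\sqrt B, \tag{8}$$
and then choose $B$ and $K$.

### B.1 Two reductions

We may assume that $\mathcal Q_R$ depends only on the multiset $R$. To see this, shuffle the data uniformly before training. The induced order on $S\setminus U$ is uniform. Certification, the error bound and the degree bound are all preserved by this averaging.

We also need a comparison of means.

**Lemma 2.** *If $\mathcal P,\mathcal Q$ satisfy the two inequalities of Definition 1, then every square-integrable function $\phi$ satisfies*
$$|\mathbb E_{\mathcal P}\phi-\mathbb E_{\mathcal Q}\phi|\le2\epsilon\,\mathbb E_{\mathcal Q}|\phi|+\sqrt\delta\,\big(\|\phi\|_{L^2(\mathcal P)}+\|\phi\|_{L^2(\mathcal Q)}\big).$$

*Proof.* The densities $f,g$ of $\mathcal P,\mathcal Q$ obey
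$$|f-g|\le(e^\epsilon-1)g+(f-e^\epsilon g)_++(g-e^\epsilon f)_+.$$
The last two terms have mass at most $\delta$ each, and they are bounded by $f$ and $g$ respectively. Integrate against $|\phi|$, apply Cauchy–Schwarz, and use $e^\epsilon-1\le2\epsilon$. ∎

### B.2 The hard instances

**Blocks.** Let $\rho=\lfloor\nu/(3B)\rfloor$, and fix disjoint index sets $I_1,\dots,I_B\subset[\nu]$ of size $\rho$. For each *type* $t\in[J]$ and *block* $b\in[B]$, we define an orthonormal set $\mathcal E^t_b\subset\mathbb R^d$. We also define a $J$-linear map $\Phi$.

- *The $\ell_1$ penalty.* Put $q=1$. For every $t$, let $\mathcal E_b^t$ consist of the coordinate vectors indexed by $I_b$. Let $\Phi$ be the coordinatewise product, and let $\|\cdot\|_\infty$ be the largest absolute coordinate.
- *The nuclear norm, with $J=2$.* Put $q=\lfloor\nu/3\rfloor$. Fix disjoint sets $G_1,G_2\subset[\nu]$ of size $q$ that avoid all the $I_b$. With $E_{ak}$ denoting matrix units, let
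$$\mathcal E^t_b=\{e_{ak}:=(E_{ak}+E_{ka})/\sqrt2\ :\ a\in I_b,\ k\in G_t\}.$$
Let $\Phi(X,Y)=XY+YX$, and let $\|\cdot\|_\infty$ be the operator norm. For $k\in G_1$ and $l\in G_2$,
$$\Phi(e_{ak},e_{a'l})=\tfrac12\mathbf 1\{a=a'\}(E_{kl}+E_{lk}). \tag{9}$$

Write $D=\rho q$ for the size of each $\mathcal E^t_b$, and put $N=BD$. Then $d/36\le N\le d$. In both cases $q^{J-1}=q$, the set $\mathcal E^t=\bigcup_b\mathcal E_b^t$ is orthonormal, and the following properties hold.

- **(P1)** If $e^t\in\mathcal E^t_{b_t}$ for each $t$, then $\Phi(e^1,\dots,e^J)=0$ unless all the $b_t$ are equal.
- **(P2)** For each $t$ and arbitrary arguments, $\|\Phi(y^1,\dots,y^J)\|\le2\|y^t\|\prod_{t'\ne t}\|y^{t'}\|_\infty$.
- **(P3)** If $y$ is a combination of $\mathcal E^t$ with independent, centered coefficients bounded by one, then $\mathbb E\|y\|_\infty^4\lesssim q^2$.

Only (P3) for matrices needs comment. A matrix with at most $q$ rows and columns, whose entries are independent, centered and bounded by one, has operator norm $O(\sqrt q+u)$ with probability at least $1-2e^{-u^2}$ [23, Theorem 4.4.5]. This applies because $B\rho\le q$.

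**Random data.** For each $t$ and each $e\in\mathcal E^t$, independently draw a bias $p^t_e$ uniformly from $[-1,1]$. Put $p_b^t=\sum_{e\in\mathcal E_b^t}p^t_e\,e$.

There are $JBK$ *slots* $(t,b,i)$, with $i\in[K]$. Given the biases, each slot independently draws a vector $v^t_{bi}$. Its coefficients on $\mathcal E^t_b$ are independent signs with means $p^t_e$. Each slot also has a fair bit $s^t_{bi}\in\{0,1\}$, independent of everything else. Define
$$y^t_{bi}=v^t_{bi}-p^t_b,\qquad K^t_b=\sum_is^t_{bi},\qquad X^t_b=\sum_is^t_{bi}v^t_{bi},\qquad X^t=\sum_bX^t_b .$$
Write $\Phi(X)=\Phi(X^1,\dots,X^J)$.

The $X^t$ are independent, and each has a symmetric law. Given the bits $s$, the coefficients of $X^t$ are independent, centered and bounded by $K$. Unconditionally, all coefficients share one law, whose second moment is at least $\mathbb E(K^t_b)^2/3\ge K^2/12$. By (P2) and (P3),
$$\mathbb E\|\Phi(X)\|\lesssim K^J\sqrt{Nq}. \tag{10}$$

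**Datasets.** Let $w=\lfloor m/J\rfloor$ and
$$\eta=\frac w{n-m}\in\Big[\frac h{2J},\,h\Big],\qquad\zeta=\frac\eta{\sqrt D}.$$
The dataset $R$ has $n-m$ points. Each slot contributes $w$ copies of $s^t_{bi}v^t_{bi}/\sqrt D$. By (7), the slots use at most half of the points.

The remaining points are all equal. They are chosen so that the mean of $R$ is
$$z_0+\zeta\sum_tX^t .$$
For the nuclear norm, $z_0=\lambda I$. For $\ell_1$, $z_0=(\lambda+\zeta u)\mathbf 1$, where $u\in[-JK,JK]$ is a deterministic number chosen in B.4.

Since $\rho\ge\nu/(6B)$, condition (7) gives
$$\zeta K\sqrt q=\eta K/\sqrt\rho\le10c_0\lambda. \tag{11}$$
For small $c_0$, this implies $\|z_0\|\le2\lambda\sqrt\nu=1/2$. Hence all points lie in the unit ball.

Finally, let $S$ consist of $R$ and $m$ additional zero points. Let $U_\emptyset$ be the request that deletes those additional points, and let $f_\emptyset$ be the mean of $\mathcal P_{S,U_\emptyset}$. Then
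$$\|f_\emptyset-\hat\theta(R)\|\le\alpha. \tag{12}$$

### B.3 A low-degree mechanism has little interaction

**Lemma 3.** $\ |\mathbb E\langle f_\emptyset,\Phi(X)\rangle|\lesssim\epsilon\,\alpha\,K^{2J}\sqrt{Bq}.$

*Proof.* **Step 1: expand into tests on $J$ slots.** Let $\mathcal G$ be generated by the bits and by the vectors $v^t_{bi}$ with $s^t_{bi}=1$. The vector $f_\emptyset$ is $\mathcal G$-measurable. Given $\mathcal G$, the biases are independent, and Laplace's rule of succession gives $\mathbb E[p^t_b\mid\mathcal G]=X^t_b/(K^t_b+2)$. Therefore
$$\mathbb E\Big[\sum_is^t_{bi}\,y^t_{bi}\ \Big|\ \mathcal G\Big]=\frac{2X^t_b}{K^t_b+2},$$
and these sums are conditionally independent across types.

For $\mathbf i=(i_1,\dots,i_J)\in[K]^J$, define
$$\Xi_{b\mathbf i}=\Phi(y^1_{bi_1},\dots,y^J_{bi_J}),\qquad\chi_{b\mathbf i}=\prod_ts^t_{bi_t},\qquad\omega_b=\prod_t\frac{K^t_b+2}2\le(2K)^J.$$
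Multilinearity and (P1) yield
$$\mathbb E\langle f_\emptyset,\Phi(X)\rangle=\sum_{\mathbf i}\sum_b\mathbb E\big[\omega_b\,\chi_{b\mathbf i}\,\langle f_\emptyset,\Xi_{b\mathbf i}\rangle\big]. \tag{13}$$

**Step 2: use the degree.** Fix $b$ and $\mathbf i$, and work on the event $\chi_{b\mathbf i}=1$. Choose disjoint groups $V_1,\dots,V_J\subseteq U_\emptyset$ of size $w$. For $A\subseteq[J]$, form $U_A$ from $U_\emptyset$ by exchanging $V_t$ for the points of slot $(t,b,i_t)$, for each $t\in A$.

Every $U_A$ has size $m$. As a multiset, $R_A=S\setminus U_A$ is the dataset obtained from $R$ by setting the bits $s^t_{bi_t}$, $t\in A$, to zero.

Let $f_A$ be the mean of $\mathcal P_{S,U_A}$. Each deletion indicator is an affine function of at most one of the $J$ variables $\mathbf 1\{t\in A\}$. So $f_A$ has degree at most $J-1$ in these variables, and its $J$-fold difference vanishes:
$$f_\emptyset=-\sum_{A\ne\emptyset}(-1)^{|A|}f_A. \tag{14}$$

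**Step 3: use certification.** Fix a nonempty $A$ and some $t\in A$. Let $g_A$ be the mean of $\mathcal Q_{R_A}$. Condition on the bits, the biases and all sign vectors except $v^t_{bi_t}$. Then $\omega_b$, $\chi_{b\mathbf i}$ and $g_A$ are fixed, while $\Xi_{b\mathbf i}$ is centered. Hence
$$\mathbb E\big[\omega_b\,\chi_{b\mathbf i}\langle g_A,\Xi_{b\mathbf i}\rangle\big]=0.$$
For each realization with $\chi_{b\mathbf i}=1$, apply Lemma 2 to $\phi(\theta)=\langle\theta-\hat\theta(R_A),\Xi_{b\mathbf i}\rangle$. This gives
$$|\langle f_A-g_A,\Xi_{b\mathbf i}\rangle|\le2\epsilon\,\mathbb E_{\theta\sim\mathcal Q_{R_A}}\big|\langle\theta-\hat\theta(R_A),\Xi_{b\mathbf i}\rangle\big|+2\sqrt\delta\,\alpha\,\|\Xi_{b\mathbf i}\|.$$

Now draw $\theta\sim\mathcal Q_R$ with fresh randomness, and put $\Theta=\theta-\hat\theta(R)$. Flipping the bits indexed by $A$ preserves the joint law of the bits, biases and sign vectors, and it leaves $\Xi_{b\mathbf i}$ unchanged. Bounding $\omega_b$ first and then making this change of variables gives
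$$\big|\mathbb E[\omega_b\chi_{b\mathbf i}\langle f_A,\Xi_{b\mathbf i}\rangle]\big|\lesssim K^J\Big(\epsilon\,\mathbb E\big[(1-s^t_{bi_t})\,|\langle\Theta,\Xi_{b\mathbf i}\rangle|\big]+\sqrt\delta\,\alpha\,\mathbb E\|\Xi_{b\mathbf i}\|\Big). \tag{15}$$
The same error vector $\Theta$ now appears for every block. This prevents the mechanism from spending its whole error budget on the block being tested.

**Step 4: sum over blocks.** On the event $s^t_{bi_t}=0$, the vector $\Theta$ is independent of $v^t_{bi_t}$ given the bits, the biases and the other sign vectors. Under this conditioning, the coefficients of $y^t_{bi_t}$ are independent and centered, with variance at most one.

Put $Z^{t'}=\sum_{b'}y^{t'}_{b'i_{t'}}$. By (P1),
$$\mathbb E\big[(1-s^t_{bi_t})\langle\Theta,\Xi_{b\mathbf i}\rangle^2\big]\le\mathbb E\sum_{e\in\mathcal E^t_b}\langle\Theta,\Phi(Z^1,\dots,e,\dots,Z^J)\rangle^2,$$
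with $e$ in position $t$. Sum over $b$. By Bessel's inequality and (P2), the sum is at most
$$4\,\mathbb E\Big[\|\Theta\|^2\prod_{t'\ne t}\|Z^{t'}\|_\infty^2\Big]\lesssim\alpha^2q.$$
The last step uses (P3) and the fact that the conditional mean of $\|\Theta\|^2$, given all bits, biases and sign vectors, is at most $\alpha^2$. Cauchy–Schwarz now gives
$$\sum_b\mathbb E\big[(1-s^t_{bi_t})\,|\langle\Theta,\Xi_{b\mathbf i}\rangle|\big]\lesssim\alpha\sqrt{Bq}.$$
Properties (P2) and (P3) also give $\mathbb E\|\Xi_{b\mathbf i}\|\lesssim\sqrt{Dq}$.

Combining (13), (14) and (15), and summing over the $K^J$ choices of $\mathbf i$, we obtain
$$|\mathbb E\langle f_\emptyset,\Phi(X)\rangle|\lesssim K^{2J}\alpha\sqrt{Bq}\,\big(\epsilon+\sqrt{\delta N}\big).$$
Since $\delta N\le\delta d\le\epsilon^2$, the lemma follows. ∎

### B.4 The retrained model has large interaction

**Lemma 4.** *For a suitable choice of $u$ in the $\ell_1$ case, and in the nuclear norm case,*
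$$|\mathbb E\langle\hat\theta(R),\Phi(X)\rangle|\gtrsim\zeta K^{J+1}N\sqrt q .$$

*Proof for $\ell_1$.* Let $Y_1,\dots,Y_J$ be the coefficients of $X^1,\dots,X^J$ at one coordinate in a block, and let $\Sigma=\sum_tY_t$. They are i.i.d., centered and bounded by $K$.

By (11), $\zeta|u+\Sigma|\le2\lambda$ when $c_0$ is small. Soft thresholding at $\lambda$ therefore returns $\zeta(u+\Sigma)_+$ in this coordinate. Thus
$$\mathbb E\langle\hat\theta(R),\Phi(X)\rangle=\zeta N\,G(u),\qquad G(u):=\mathbb E\Big[(u+\Sigma)_+\prod_tY_t\Big].$$

The function $G$ is continuous on $\mathbb R$. It vanishes for $u\le-JK$. It also vanishes for $u\ge JK$, because $J\ge2$ and the $Y_t$ are independent and centered. Its distributional second derivative is the signed measure $\mathbb E[\delta_{-\Sigma}\prod_tY_t]$. Integrating $u^J$ against this measure gives
$$J(J-1)\int G(u)\,u^{J-2}\,du=\mathbb E\Big[(-\Sigma)^J\prod_tY_t\Big]=(-1)^JJ!\,(\mathbb EY_1^2)^J .$$
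In the last step, only the monomial of $\Sigma^J$ containing every $Y_t$ survives.

The right side has magnitude $\gtrsim K^{2J}$, and the integral is over $[-JK,JK]$. Hence $|G(u)|\gtrsim K^{J+1}$ for some $u$ in that interval. ∎

*Proof for the nuclear norm.* Put $Y=\zeta(X^1+X^2)$ and $Y'=\zeta(X^1-X^2)$. Then
$$Y^2-Y'^2=2\zeta^2\Phi(X).$$
On a symmetric matrix, the proximal map soft-thresholds the eigenvalues. So $\hat\theta(R)=T(Y)$, where the scalar function
$$T(y)=y_+-(-y-2\lambda)_+$$
is applied spectrally. Note that $T(y)+T(-y)=\psi(y^2)$, where $\psi(z)=\min\{\sqrt z,2\lambda\}$.

The four pairs $(\pm X^1,\pm X^2)$ have the same law. Averaging over them gives
$$\mathbb E\langle\hat\theta(R),\Phi(X)\rangle=\frac1{8\zeta^2}\,\mathbb E\big\langle\psi(Y^2)-\psi(Y'^2),\ Y^2-Y'^2\big\rangle. \tag{16}$$

If symmetric matrices $\mathsf A,\mathsf A'$ have orthonormal eigenvectors $u_i,u'_j$ and eigenvalues $a_i,a'_j$, then
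$$\langle\psi(\mathsf A)-\psi(\mathsf A'),\mathsf A-\mathsf A'\rangle=\sum_{i,j}\langle u_i,u_j'\rangle^2\big(\psi(a_i)-\psi(a_j')\big)(a_i-a_j').$$
Since $\psi$ is nondecreasing, the integrand in (16) is nonnegative. If $\|Y\|_\infty,\|Y'\|_\infty\le\Lambda\le2\lambda$, then $\psi$ has slope at least $1/(2\Lambda)$ on the relevant range. In that case the integrand is at least $\|Y^2-Y'^2\|^2/(2\Lambda)$.

Let $Z=\|X^1\|_\infty+\|X^2\|_\infty$, and let $\Omega$ be the event $Z\le c_1K\sqrt q$, for a large absolute constant $c_1$. By (9) and the independence of the coefficients given the bits,
$$\mathbb E\|\Phi(X)\|^2\ge\tfrac12\,Nq\,(K^2/12)^2.$$
By (P2), $\|\Phi(X)\|\le2K\sqrt N\,Z$. By (P3), $\mathbb EZ^4\lesssim K^4q^2$. Therefore
$$\mathbb E\big[\|\Phi(X)\|^2\mathbf 1_{\Omega^c}\big]\le\frac{4K^2N\,\mathbb EZ^4}{c_1^2K^2q}\lesssim\frac{K^4Nq}{c_1^2}.$$
Fix $c_1$ large enough that $\mathbb E[\|\Phi(X)\|^2\mathbf 1_\Omega]\gtrsim K^4Nq$. Then take $c_0$ small enough that $\Lambda=\zeta c_1K\sqrt q\le2\lambda$, which is possible by (11). Equation (16) now gives
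$$\mathbb E\langle\hat\theta(R),\Phi(X)\rangle\ge\frac{\zeta^2}{4\Lambda}\,\mathbb E\big[\|\Phi(X)\|^2\mathbf 1_\Omega\big]\gtrsim\zeta K^3N\sqrt q.\qquad∎$$

### B.5 Conclusion

Combining (10), (12) and Lemmas 3 and 4,
$$\zeta K^{J+1}N\sqrt q\ \lesssim\ \alpha K^J\sqrt q\,\big(\sqrt N+\epsilon K^J\sqrt B\big).$$
By (7), $\epsilon K^J\sqrt B\le\sqrt d\le6\sqrt N$. Hence
$$\alpha\gtrsim\zeta K\sqrt N=\eta K\sqrt B\gtrsim hK\sqrt B,$$
which proves (8).

It remains to choose $B$ and $K$. Recall that $h\le c_0$ and $x_r=h^J\sqrt d/\epsilon$.

If $x_r\ge c_0^J$, take $B=1$ and $K=\lfloor c_0/h\rfloor$. Then (7) holds, and (8) gives $\alpha\gtrsim1$.

If $x_r<c_0^J$, take
$$B=\Big\lfloor\min\Big\{\frac\nu3,\ \Big(\frac{c_0^J}{x_r}\Big)^{2/(2J-1)}\Big\}\Big\rfloor,\qquad K=\Big\lfloor\Big(\frac{\sqrt d}{\epsilon\sqrt B}\Big)^{1/J}\Big\rfloor.$$
Both integers are at least one. The first two conditions of (7) hold by construction. The third holds because
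$$hBK\le x_r^{1/J}B^{(2J-1)/(2J)}\le c_0.$$
Finally, (8) gives
$$\alpha\gtrsim x_r^{1/J}B^{(J-1)/(2J)}\gtrsim\min\Big\{\nu^{(J-1)/(2J)}x_r^{1/J},\ x_r^{1/(2J-1)}\Big\}.$$
Substituting $J=r+1$ proves Theorem 2. ∎
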